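# How Long Must the Decision Maker Be Involved? Interactive Procedures on Regular Balance Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the balance space approach, a decision maker steers a multicriteria problem through the proportions in which its $m$ objectives deviate from their optima. We ask how many rounds this dialogue needs. We assume that the balance set is regular, that is, exhaustive with bounded trade-offs. The decision maker names the nonzero deviation he minds most, and keeps this complaint when only that criterion gets worse. He accepts a point if all $m$ complaints occur within distance $\varepsilon$ of it.

For fixed $m$ we give a procedure that needs $O(\log(1/\varepsilon))$ rounds for $m\le 3$, $O(\log^2(1/\varepsilon))$ rounds for $m=4$, and $O(\varepsilon^{-(m-4)})$ rounds for $m\ge5$. The last bound is optimal for procedures that learn about the problem only through these rounds. For every $m\ge5$ there is a linear problem that needs $\Omega(1/\varepsilon)$ rounds even if it is known in advance. On every smooth regular balance set with $m\ge7$, the worst-case exponent of $1/\varepsilon$ is $m-\log_2 m+O(1)$. The logarithm comes from point sets that span only acute angles.

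## 1 Introduction

The balance space approach of Galperin [11] describes the solutions of a multicriteria problem by their deviations from the individual optima. Ehrgott [8] studied when every choice of proportions among these deviations leads to a balance point, and called such balance sets exhaustive. He also outlined an interactive procedure in which the proportions are revised until the decision maker is satisfied. He gave no conditions under which it ends, and no bound on its length. We study both questions for a decision maker whose answers obey a simple ordinal rule.

This section gives the model, earlier work and a summary of results. Sections 2 and 3 develop the geometry, and Section 4 presents the procedure. Sections 5 and 6 contain the lower bounds. Section 7 lists what remains open.

Let $m\ge2$ and consider
$$\min_{x\in X}\ (f_1(x),\dots,f_m(x)), \tag{1}$$
with $X$ compact and $f$ continuous. Put $c_i^0=\min_X f_i$. The *balance set* $\Upsilon$ consists of the componentwise minimal elements of $f(X)-c^0$. It is a translate of the Pareto front [9]. Let $\Lambda$ be the standard simplex in $\mathbb R^m$. The *apportioned balance number* $\eta_0(\lambda)$ of $\lambda\in\Lambda$ is the least $\eta$ such that $f(x)-c^0\le\eta\lambda$ for some $x\in X$. We write
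$$y(\lambda)=\eta_0(\lambda)\lambda .$$
The set $\Upsilon$ is *exhaustive* if $y(\lambda)$ exists and lies in $\Upsilon$ for all $\lambda\in\Lambda$. Equivalently, every ray from the origin in $\mathbb R^m_+$ meets $\Upsilon$ [8, Lemma 1].

We use $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Distances refer to the former. The positive and negative parts of $d$ are $d^+,d^-\ge0$. We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $[m]=\{1,\dots,m\}$.

**Definition 1** *Let $\kappa\ge1$. An exhaustive balance set is $\kappa$-regular if all $p,q\in\Upsilon$ satisfy*
$$1/\kappa\le\|p\|_1\le\kappa,\qquad \|(p-q)^+\|_1\le\kappa\,\|(p-q)^-\|_1. \tag{2}$$
*It is regular if this holds for some $\kappa$. It is smooth at $p$ if some $\nu$ with positive entries satisfies $\nu\cdot(y'-y)=o(\|y'-y\|)$ as $y,y'\to p$ in $\Upsilon$. It is smooth if it is smooth at every point.*

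Convexity is not required. In Example 6 of [8], the decision maker inspects a solution and finds one deviation too large. We model this reaction as follows.

**Definition 2** *A consistent decision maker is a map $\ell:\Upsilon\to[m]$ with two properties.*

*(C1) If $\ell(y)=i$, then $y_i>0$.*

*(C2) If $\ell(y)=i$, and $y'\in\Upsilon$ has $y'_l\le y_l$ for all $l\ne i$, then $\ell(y')=i$.*

*We call $\ell(y)$ the complaint, or label, at $y$. For $I\subseteq[m]$, let $D_I(r)$ be the set of $y\in\Upsilon$ such that every label in $I$ occurs within distance $r$ of $y$. Given a tolerance $0<\varepsilon\le1/2$, the points of $D_{[m]}(\varepsilon)$ are called acceptable.*

Thus a complaint persists if its cause is aggravated and nothing else gets worse. At an acceptable point, no criterion stands out by more than the tolerance. No value function is assumed.

In one *round*, a procedure chooses $\lambda$, obtains $y(\lambda)$ and presents it. If the point is acceptable, the procedure stops. Otherwise it learns $\ell(y(\lambda))$. An *uninformed* procedure initially knows only $m,\kappa,\varepsilon$. An *informed* procedure also knows problem (1). We count only rounds. Throughout, $m$ is fixed and implied constants may depend on $m$ and $\kappa$, but never on $\ell$ or $\varepsilon$.

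Methods that ask which objectives should be improved or relaxed go back to STEM [1]. Classical convergence results, such as [12], rely on convexity and a value function. In our model, (C1) and Sperner's lemma give an acceptable point, and general fixed point methods find one in $O(\varepsilon^{-(m-2)})$ rounds for $m\ge3$ [2, 7]. The question is how much (C2) helps.

The closest earlier results concern fair division. Deng, Qi and Saberi [7] used monotonicity to obtain $O(\log^2(1/\varepsilon))$ queries for three agents. Grebennikov et al. [14] treated preference sets that are certain half-spaces, or are convex in the case of three agents. Our notion of acceptability corresponds to their approximate solutions. Polylogarithmic cake cutting protocols are known for four [15] and five [10, 16] monotone agents. These query numerical values, each depending on a single piece, and do not apply to Definition 2.

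We prove the following, where
$$\alpha=m-2-\log_2(m-1).$$

1. On $\kappa$-regular balance sets, $O(\log(1/\varepsilon))$ rounds suffice for $m\le3$ and $O(\log^2(1/\varepsilon))$ for $m=4$. For $m\ge5$ and large enough $\kappa$, the worst-case complexity of uninformed procedures is exactly $\Theta(\varepsilon^{-(m-4)})$ (Theorems 1 and 4).
2. For each $m\ge5$, even informed procedures need $\Omega(1/\varepsilon)$ rounds on some linear problem with a regular balance set (Theorem 6). So polylogarithmically many rounds suffice for all regular problems if and only if $m\le4$.
3. On every smooth regular balance set with $m\ge7$, the worst-case complexity lies between $\Omega(\varepsilon^{-(\lfloor\alpha\rfloor-1)})$ and $\varepsilon^{-\alpha-o(1)}$, for both kinds of procedure (Theorems 2 and 5).

The upper bounds are deterministic. The lower bounds hold for the expected number of rounds of randomized procedures.

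## 2 Regular Balance Sets

We begin with two sources of regular balance sets, both used later.

**Example 1** Let $h:\mathbb R^m\to\mathbb R$ satisfy $h(0)<0$, and let its difference quotients in all coordinate directions lie between two positive constants. Every ray in $\mathbb R^m_+$ meets $X=\{y\ge0:h(y)=0\}$ exactly once. For $f(x)=x$ we get $c^0=0$ and $\Upsilon=X$. Condition (2) holds with $\kappa$ depending only on the two constants and $h(0)$. If $h$ is continuously differentiable, then $\Upsilon$ is smooth.

**Example 2** Let $X$ be a polytope, $f$ linear, and $\Upsilon\ne\{0\}$ exhaustive. Then $\Upsilon$ is a finite union of faces of $f(X)-c^0$, each of which minimizes a weighted sum with positive weights. This gives (2). Take a maximal such face containing a point with positive coordinates. Near a relative interior point of this face, $\Upsilon$ lies in one hyperplane with positive normal. So $\Upsilon$ is regular, and it is smooth at a point with positive coordinates.

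Until the end of Section 4, $\Upsilon$ is $\kappa$-regular and $\ell$ is consistent.

**Lemma 1**

*(i) Let $p\in\Upsilon$, $0\le b\le p$ and $j\in[m]$. There is $v\in\Upsilon$ with $v_l=b_l$ for all $l\ne j$, and*
$$0\le v_j-p_j\le\kappa\sum_{l\ne j}(p_l-b_l).$$

*(ii) The map $y:\Lambda\to\Upsilon$ and its inverse are $O(1)$-Lipschitz.*

**Proof:** Define
$$h(z)=\inf_{p\in\Upsilon}\big(\kappa\|(z-p)^+\|_1-\|(z-p)^-\|_1\big).$$
Raising one coordinate by $t$ raises $h$ by an amount between $t$ and $\kappa t$. By (2), $h$ vanishes on $\Upsilon$. Since every ray meets $\Upsilon$, it has no other zero in $\mathbb R^m_+$.

For (i), note that $h(b)\le0$, so $h$ vanishes at some $v=b+te_j$ with $t\ge0$. The estimates follow from (2).

For (ii), let $s=\eta_0(\lambda)\le t=\eta_0(\mu)$. Then
$$t-s\le h(t\mu)-h(s\mu)=h(s\lambda)-h(s\mu)\le\kappa^2\|\lambda-\mu\|_1 .$$
So $\eta_0$ and $y$ are Lipschitz. The inverse is $p\mapsto p/\|p\|_1$, and $\|p\|_1\ge1/\kappa$. □

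Fix a Lipschitz constant $L=L(m,\kappa)>\kappa$ for $y$. For $s=0,1,\dots$ put
$$r_s=L2^{-s},\qquad G_s=y(\Lambda\cap2^{-s}\mathbb Z^m).$$
Rounding the coordinates of a weight vector up or down gives a point of $\Lambda\cap2^{-s}\mathbb Z^m$ and preserves zero coordinates. Hence each $v\in\Upsilon$ is within $r_s$ of a point of $G_s$ that vanishes wherever $v$ does.

## 3 Complaints and the Geometry of the Balance Set

This section draws two consequences from consistency. Every complaint is visible on every grid, and the places where many complaints meet form a small set. Put $K=\kappa m+1$.

**Lemma 2** *For all $p\in\Upsilon$ and $s\ge0$, some point of $G_s$ within $Kr_s$ of $p$ has label $\ell(p)$.*

**Proof:** Apply Lemma 1(i) with $j=\ell(p)$ and $b=(p-r_s\mathbf 1)^+$. Round the resulting $v$ to $w\in G_s$ as above. For $l\ne j$, either $w_l=v_l=0$ or $w_l\le v_l+r_s=p_l$. So $\ell(w)=j$ by (C2). Moreover $\|w-p\|\le r_s+\kappa m r_s$. □

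**Lemma 3** *Let $\ell(p)=j\ne i=\ell(q)$ and $d=q-p$. There is $v\in\Upsilon$ such that*
$$v-p=te_j-\sum_{l\ne i,j}d_l^-e_l,\qquad d_j<t\le\kappa\sum_{l\ne i,j}d_l^- .$$

**Proof:** Lemma 1(i) gives $v$ with $v_i=p_i$ and $v_l=\min(p_l,q_l)$ for $l\ne i,j$, together with the upper bound on $t$. Comparison with $p$ shows that $\ell(v)=j$. If $t\le d_j$, then $v_l\le q_l$ for all $l\ne i$, and so $\ell(v)=i$. This is a contradiction. □

Where three complaints meet, their three deviations are therefore nearly determined by the others.

**Proposition 1** *Let $I\supseteq\{1,2,3\}\cap[m]$ and $p,q\in D_I(r)$. Then*
$$\|p-q\|=O\Big(r+\sum_{l\ge4}|p_l-q_l|\Big).$$

**Proof:** Put $d=q-p$. After exchanging $p$ and $q$ if necessary, there is $i\le\min(m,3)$ such that $d_j\ge0$ for every other $j\le\min(m,3)$. For each such $j$, apply Lemma 3 to a point with label $j$ near $p$ and a point with label $i$ near $q$. This gives
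$$0\le d_j\le\kappa\sum_{l\ge4}|d_l|+O(r).$$
Finally, $|d_i|\le\kappa\sum_{l\ne i}|d_l|$ by (2). □

Smooth balance sets allow a stronger conclusion. The next lemma iterates, over many scales, the volume argument that Danzer and Grünbaum [4] used for antipodal sets. Write
$$\psi_{ij}(d)=d_j-\sum_{l\ne i,j}d_l^- .$$

**Lemma 4** *Let $\Gamma=2^b$ with $b$ a positive integer, and let $E\subset\mathbb R^k$ be open. Suppose every difference $d$ of two points of $E$ satisfies $\|d\|\le\Gamma$, $|\sum_l d_l|\le1$, and $\psi_{ij}(d)<1$ for all $i\ne j$. Then*
$$\operatorname{vol}E\le2^{k-1}\,\Gamma^{\,k-1-\log_2k}.$$

**Proof:** Consider the $k^b$ translates
$$E+\sum_{s=0}^{b-1}2^se_{i_s},\qquad i_0,\dots,i_{b-1}\in[k].$$
Suppose two of them meet, and let $s$ be the last position at which their index sequences differ. Then some difference of points of $E$ has the form
$$d=2^s(e_j-e_i)+a-a',\qquad i\ne j,\quad a,a'\ge0,\quad \|a'\|_1=2^s-1.$$
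Here $d_j\ge2^s-a'_j$, and $d_l^-\le a'_l$ for $l\ne i,j$. Thus $\psi_{ij}(d)\ge1$, which is excluded.

So the translates are disjoint. On their union, each coordinate varies by at most $2\Gamma$ and the coordinate sum by at most 1. Hence $k^b\operatorname{vol}E\le(2\Gamma)^{k-1}$. □

Let $M(E,r)$ be the number of half-open cubes of the grid $r\mathbb Z^m$ that meet $E$.

**Proposition 2** *Let $\Upsilon$ be smooth, $m\ge3$ and $\theta>0$. For $t\in\mathbb R$ and $0<r\le1$, the set*
$$E=\{y\in D_{[m-1]}(r):|y_m-t|\le r\}$$
*satisfies $M(E,r)\le Cr^{-\alpha-\theta}$, where $C$ depends only on $\Upsilon$ and $\theta$.*

**Proof:** The set $\Upsilon$ is compact by Lemma 1(ii). It therefore suffices to bound $M(E\cap U,r)$ for small $r$, where $U$ is a suitable neighbourhood of a given $p\in\Upsilon$. Let $\nu$ be the normal at $p$. Let $\Gamma$ be a large power of two, chosen below. Implied constants may depend on $\nu$ but not on $\Gamma$.

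Take $U$ and $r$ so small that all points used below lie in a neighbourhood of $p$ in which
$$|\nu\cdot(y'-y)|\le\|y'-y\|/\Gamma\qquad(y,y'\in\Upsilon). \tag{3}$$
Let $\rho\ge r$, let $Q$ be a cube of side $\Gamma\rho$, and let $y,y'\in E\cap U\cap Q$. For distinct $i,j<m$, choose points $p',q'$ with labels $j,i$ within $r$ of $y,y'$, respectively. Lemma 3 gives $v$ with $\|v-p'\|=O(\Gamma\rho)$. By (3), $\nu\cdot(v-p')=O(\rho)$. With $d=q'-p'$ we obtain
$$\nu_jd_j-\sum_{l\ne i,j}\nu_ld_l^-\le O(\rho).$$
Dropping the term $l=m$ and replacing $d$ by $y'-y$ changes the left side by $O(\rho)$. Also, (3) gives $\sum_{l<m}\nu_l(y'_l-y_l)=O(\rho)$.

Define $\Phi(y)=(\nu_ly_l)_{l<m}/(C_0\rho)$ for a large constant $C_0$. All differences $d$ in $\Phi(E\cap U\cap Q)$ then satisfy
$$\|d\|\le\Gamma/2,\qquad\Big|\sum_l d_l\Big|\le1/2,\qquad\psi_{ij}(d)\le1/2.$$
Lemma 4, with $k=m-1$, applies to the open $1/(8m)$-neighbourhood of this image. Its volume is $O(\Gamma^\alpha)$.

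Pick one point of $E\cap U\cap Q$ in each $\rho$-cube that meets this set. Since $y_m$ varies by at most $2\rho$, the $1/(8m)$-neighbourhoods of their images have bounded overlap. So there are $O(\Gamma^\alpha)$ such points. Summing over $Q$ gives
$$M(E\cap U,\rho)\le C_1\Gamma^\alpha\,M(E\cap U,\Gamma\rho),$$
with $C_1$ independent of $\Gamma$. Choose $\Gamma$ with $\Gamma^\theta\ge C_1$, and iterate from $\rho=r$ until $\rho\ge1$. □

## 4 An Interactive Procedure

We combine a coarse-to-fine search with the parity bisection used in fixed point computation [2, 7].

Let $n$ be minimal with $\delta:=r_n\le\varepsilon$. Take the standard Kuhn triangulation of $\Lambda$ with vertex set $\Lambda\cap2^{-n}\mathbb Z^m$, and identify its vertices with the points of $G_n$. Two vertices of one simplex have distance at most $\delta$.

A *cell* is a simplex with $m$ vertices. It is *complete* if it carries all $m$ labels, in which case its vertices are acceptable. By (C1) and Sperner's lemma, the number of complete cells is odd.

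**Lemma 5** *Let $I\subseteq[m]$ and $\emptyset\ne W\subseteq\mathbb R^m$. Call a vertex a target if it is within $\delta$ of $W$ and belongs to a simplex carrying all labels in $I$. There is an uninformed search which, unless stopped by acceptance, presents all targets and all their neighbours. It takes*
$$O\Big(1+\sum_{s=0}^nM(E_s,r_s)\Big)$$
*rounds, where $E_s=\{y\in D_I((K+2)r_s):\operatorname{dist}(y,W)\le2r_s\}$.*

**Proof:** Call $y\in G_s$ *active* if $\operatorname{dist}(y,W)\le2r_s$ and every label in $I$ occurs on $G_s$ within $(K+2)r_s$ of $y$. Test all points of $G_0$. For $s<n$, test all points of $G_{s+1}$ within $2r_s$ of a point of $G_s$ that was found active.

By Lemma 1(ii), all points of $G_s$ within $O(r_s)$ of a presented point are obtained by trying $O(1)$ nearby weights. So each test takes $O(1)$ rounds, and each active point causes $O(1)$ further tests. Active points lie in $E_s$, and an $r_s$-cube contains $O(1)$ points of $G_s$. This proves the bound.

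Let $w$ be a target. Choose $w^s\in G_s$ within $r_s$ of $w$, with $w^n=w$. By Lemma 2, every $w^s$ is active. Since $\|w^{s+1}-w^s\|\le2r_s$, all of them are tested. The test of $w$ presents its neighbours. □

Now let $m\ge4$, and fix $J\subseteq[m]$ with $m\in J$. A *box* of width $r$ is a set
$$B=\{y\in\mathbb R^m:a_l\le y_l<a_l+r\text{ for }l\in J\},\qquad a_l\ge0.$$
Fix one vertex of each cell as its *anchor*. A cell belongs to $B$ if its anchor lies in $B$. The box is *odd* if an odd number of complete cells belong to it.

**Lemma 6** *Unless it is stopped by acceptance, the search with $I=[m-1]$ and $W=\partial B$ determines whether $B$ is odd.*

**Proof:** Call a facet of a cell a *door* if its labels are $1,\dots,m-1$. A cell has an odd number of doors exactly when it is complete. So it suffices to count the doors that lie in exactly one cell belonging to $B$.

Let $w$ be a vertex of such a door. It is within $\delta$ of an anchor in $B$. If the door lies in a second cell, then $w$ is also within $\delta$ of an anchor outside $B$. Otherwise the door lies in a facet of $\Lambda$. By (C1) this facet is $\lambda_m=0$, so $w$ is not an interior point of $B$.

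In both cases $w$ is a target. The search therefore finds the door and the anchors of the cells containing it. □

**Algorithm 4.1** *Bisection on the Balance Set*

Input: $m\ge4$, $\kappa$, $\varepsilon$ and $J$.

Output: an acceptable point $y(\lambda)$. The algorithm stops as soon as one is presented.

Step 1: Let $B=\{y:0\le y_l<r_0\text{ for }l\in J\}$.

Step 2: Split $B$ into $2^{|J|}$ boxes of half the width. Use Lemma 6 to decide which are odd.

Step 3: Replace $B$ by an odd part and return to Step 2.

The first box contains $\Upsilon$ and is odd, so Step 3 is always possible. In an odd box of width $\delta$, the anchor of a complete cell is a target. Hence the algorithm stops during the $n$-th execution of Step 2 at the latest.

**Theorem 1** *On every $\kappa$-regular balance set, and for every consistent decision maker, a deterministic uninformed procedure finds an acceptable point in*

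- *$O(\log(1/\varepsilon))$ rounds if $m\le3$,*
- *$O(\log^2(1/\varepsilon))$ rounds if $m=4$,*
- *$O(\varepsilon^{-(m-4)})$ rounds if $m\ge5$.*

**Proof:** For $m\le3$, apply Lemma 5 with $I=[m]$ and $W=\mathbb R^m$. The vertices of a complete cell are targets. By Proposition 1, $M(E_s,r_s)=O(1)$, so the search takes $O(n)$ rounds.

For $m\ge4$, run Algorithm 4.1 with $J=\{4,\dots,m\}$. Consider a box of width $r_t$. In the $m-3$ coordinates of $J$, the $2r_s$-neighbourhood of its boundary is covered by $O((1+r_t/r_s)^{m-4})$ cubes of side $r_s$. By Proposition 1, the part of $E_s$ over each cube has diameter $O(r_s)$. The total number of rounds is thus
$$O\Big(\sum_{t=1}^n\sum_{s=0}^n(1+2^{s-t})^{m-4}\Big).$$
This is $O(n^2)$ for $m=4$ and $O(2^{n(m-4)})$ for $m\ge5$. Finally, $2^n=O(1/\varepsilon)$. □

**Theorem 2** *Let $\Upsilon$ be regular and smooth, $m\ge4$ and $\theta>0$. For every consistent decision maker, Algorithm 4.1 with $J=\{m\}$ takes $O(\varepsilon^{-\alpha-\theta})$ rounds. The constant depends also on $\Upsilon$ and $\theta$.*

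**Proof:** The boundary of a box consists of two hyperplanes $y_m=\text{const}$. By Proposition 2 with $\theta/2$, each search takes $O(\varepsilon^{-\alpha-\theta/2})$ rounds. There are at most $2n$ searches. □

## 5 Lower Bounds for the Number of Rounds

We now hide a fixed point problem in the answers of a consistent decision maker. Giving up dimensions to make a hard instance monotone is an idea used in [6] for the Borsuk–Ulam problem. Here the number of dimensions given up will be the rank of a Gram matrix.

A *Brouwer function* is a map $g:[N]^k\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $a+g(a)\in[N]^k$ for all $a$, and $\|g(a)-g(a')\|\le1$ whenever $\|a-a'\|\le1$. Every such function has a zero.

**Theorem 3 (Chen and Teng [3, Theorem 2.2])** *For fixed $k\ge2$, every randomized algorithm that finds a zero of a Brouwer function needs $\Omega(N^{k-1})$ expected evaluations in the worst case.*

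From now on, constants are independent of $g$ and $N$.

**Lemma 7** *To each Brouwer function $g$ one can assign $F_g:\mathbb R^k\to\mathbb R^k$ with the following properties.*

*(i) $F_g$ is $O(1)$-Lipschitz, $|F_g(0)|\le1$, and $F_g(\zeta)=\zeta$ for $|\zeta|\ge1/4$.*

*(ii) $|F_g-F_{g'}|=O(1/N)$ everywhere, for all $g,g'$.*

*(iii) On a given set of diameter $O(1/N)$, the map $F_g$ is determined by $O(1)$ evaluations of $g$. If none gives zero, then $|F_g|=\Omega(1/N)$ on that set.*

**Proof:** Scale the grid to fill $Q=[-\beta,\beta]^k$, where $\beta=1/(32k)$. Let $\bar g$ be the multilinear interpolation of $-g$. It is $O(N)$-Lipschitz. Opposite unit vectors never occur at corners of the same grid cube. So $\|\bar g\|_1=1$ on each cube without a zero corner.

Let $\pi$ be the Euclidean projection onto $Q$. Let $\chi$ be a fixed Lipschitz function with values in $[0,1]$, equal to 1 for $|\zeta|\le1/8$ and to 0 for $|\zeta|\ge1/4$. Put
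$$F_g(\zeta)=\zeta-\chi(\zeta)\big(\pi\zeta-\beta\bar g(\pi\zeta)/N\big).$$
Only the lower bound in (iii) needs an argument. For $|\zeta|\ge1/8$ we have $|F_g(\zeta)|\ge1/16$.

For $|\zeta|\le1/8$, note that $\bar g_l\ge0$ on the face $\zeta_l=\beta$ and $\bar g_l\le0$ on the face $\zeta_l=-\beta$. Hence $\zeta-\pi\zeta$ and $\bar g(\pi\zeta)$ do not have opposite signs in any coordinate. It follows that $\|F_g(\zeta)\|_1\ge\beta\|\bar g(\pi\zeta)\|_1/N$. □

The next lemma produces a vector $u$ of dissatisfaction scores. The decision maker will name its largest entry.

**Lemma 8** *Let $A$ be a symmetric positive semidefinite $m\times m$ matrix with $A\mathbf 1=0$. Suppose $k=m-1-\operatorname{rank}A\ge2$, and let $0<\theta<1$. There is $R>0$ such that each Brouwer function $g$ on $[N]^k$ gives a map $u=u_g:\mathbb R^m\to\mathbb R^m$ with the following properties. Constants may depend on $A$ and $\theta$.*

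*(i) $|u(0)|\le\theta$, and $u(z)=z$ for $|z|\ge R$.*

*(ii) For all $z,w$ there is $s\in[0,1]$ with*
$$|u(z+w)-u(z)-(1-s)w-sAw|\le\theta|w|.$$

*(iii) $|u_g-u_{g'}|=O(1/N)$ everywhere. On a given set of diameter $O(1/N)$, the map $u$ is determined by $O(1)$ evaluations of $g$. If none gives zero, then*
$$\max_iu_i(z)-\min_iu_i(z)=\Omega(1/N)$$
*at every point of that set with $\min_iz_i\le1$ and $\max_iz_i\ge-1$.*

**Proof:** Identify $Z=\ker A\cap\mathbf 1^\perp$ isometrically with $\mathbb R^k$, and let $P$ be the orthogonal projection onto $Z$. Let $\chi(z)$ be 1 for $|z|\le4m$, 0 for $|z|\ge R$, and $\log(R/|z|)/\log(R/4m)$ in between. For small $\sigma>0$ define
$$u(z)=z+\chi(z)\Big[(1-\sigma)(Az-z)+\sigma\big(F_g(Pz)-Pz\big)\Big].$$
Along a segment with direction $w$, the derivative of $u$ is almost everywhere
$$(1-s)w+sAw+O\big(\sigma+1/\log(R/4m)\big)|w|,\qquad s=(1-\sigma)\chi .$$
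Choose $\sigma\le\theta$ small and $R$ large. Integration gives (ii), and (i) is clear. The first two claims of (iii) follow from Lemma 7.

For the last claim, it suffices to bound from below the projection of $u(z)$ onto $\mathbf 1^\perp$. Write $z=\zeta+z'+t\mathbf 1$, with $\zeta\in Z$ and $z'$ in the range of $A$. The components of $u(z)$ in these two subspaces are
$$(1-s)\zeta+\sigma\chi(z)(F_g(\zeta)-\zeta)\qquad\text{and}\qquad(1-s)z'+sAz',$$
where $s=(1-\sigma)\chi(z)$. If $|\zeta|\ge1$ or $|z'|\ge1$, one of them has length at least $\sigma$. Otherwise the assumption on $z$ gives $|t|\le3$, and so $|z|\le4m$. The first component is then $\sigma F_g(\zeta)$, and Lemma 7(iii) applies. □

All three lower bounds use the same reduction. We take $N=\lfloor c/\varepsilon\rfloor$ for a small constant $c>0$, and attach to each $g$ an instance with this property:

(S) For each $\lambda$, $O(1)$ evaluations of $g$ either find a zero, or determine $y(\lambda)$ and its label and show that $y(\lambda)$ is not acceptable.

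A procedure that takes $T$ rounds then finds a zero with $O(T)$ evaluations. By Theorem 3, it needs $\Omega(\varepsilon^{-(k-1)})$ expected rounds.

**Theorem 4** *For each $m\ge5$ there is $\kappa$ such that every randomized uninformed procedure needs $\Omega(\varepsilon^{-(m-4)})$ expected rounds, in the worst case over $\kappa$-regular balance sets and consistent decision makers.*

**Proof:** Let $A_{il}=\cos(2\pi(i-l)/m)$, the Gram matrix of a regular $m$-gon. It has rank 2, so $k=m-3$. Put
$$\mu=\tfrac12(1-\cos(2\pi/m)),\qquad\gamma=\mu^2/4,$$
and take $u$ from Lemma 8 with $\theta=\gamma/2$. Define
$$h_i(z)=(1+\gamma)\sum_lz_l-u_i(z),\qquad h=\min_ih_i .$$
By Lemma 8(ii), the difference quotients of $h_i$ lie in $[\gamma/2,3\gamma/2]$ in direction $e_i$. In the other coordinate directions they lie in $[2\mu,3]$.

Write $z=R(y-\mathbf 1)$ and let $\Upsilon=\{y\ge0:h(z)=0\}$. At $y=0$ the value of $h$ is $R-(1+\gamma)mR<0$. By Example 1, $\Upsilon$ is a $\kappa$-regular balance set, with $\kappa$ independent of $g$ and $N$. Let $\ell(y)$ be the least $i$ with $h_i(z)=0$. This index maximizes $u_i(z)$.

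1. *Property (C1).* If $y$ has a zero coordinate, then $|z|\ge R$ and $u(z)=z$. So $\ell(y)$ indexes a largest coordinate of $y$, which is positive.

2. *Property (C2).* Let $\ell(y)=i$, and let $y'\ne y$ be as in (C2). Then $z'=z+te_i-p$ with $t>0$, $p\ge0$ and $p_i=0$. From
$$0\le h_i(z')\le\tfrac32\gamma t-2\mu\|p\|_1$$
we get $\|p\|_1\le\mu t/4$. For $j\ne i$ it follows that $h_j(z')\ge2\mu t-3\|p\|_1>0$. Hence $\ell(y')=i$.

3. *Property (S).* The number $\eta_0(\lambda)$ is the zero of $t\mapsto h(R(t\lambda-\mathbf 1))$. This function has slope at least $R\gamma/2$. It changes by $O(1/N)$ when $g$ is replaced by a fixed, known Brouwer function. So its zero lies in a known interval of length $O(1/N)$, and $O(1)$ evaluations determine $y(\lambda)$ and its label.

   Since $|h(0)|\le\gamma/2$, every zero of $h$ satisfies $\min z_i\le1$ and $\max z_i\ge-1$. At an acceptable point, each index maximizes $u$ somewhere within distance $\varepsilon$. Thus $\max u_i-\min u_i=O(\varepsilon)$ there. For small $c$, Lemma 8(iii) excludes this unless a zero of $g$ has been found. □

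In Theorem 4 the balance set itself depends on $g$. The next result holds on a fixed, known balance set, so the difficulty lies entirely with the decision maker.

**Theorem 5** *Let $m\ge7$. Let $\Upsilon$ be regular, and smooth at some point $p$ with positive coordinates. Every randomized informed procedure needs*
$$\Omega\big(\varepsilon^{-(m-3-\lceil\log_2(m-1)\rceil)}\big)=\Omega\big(\varepsilon^{-(\lfloor\alpha\rfloor-1)}\big)$$
*expected rounds in the worst case over consistent decision makers. The constant depends on $\Upsilon$.*

**Proof:** Gerencsér and Harangi [13, Theorem 1] proved that $\mathbb R^d$ contains $2^{d-1}+1$ points, any three of which form an acute triangle. Take $d=\lceil\log_2(m-1)\rceil+1$. Choose $m$ such points $a^1,\dots,a^m$, and translate them so that their sum is zero. Their Gram matrix $A$ fits Lemma 8 with $k\ge m-1-d\ge2$. By acuteness there is $\mu\in(0,1]$ with
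$$(e_i-e_j)^TA(e_i-e_l)=(a^i-a^j)\cdot(a^i-a^l)\ge\mu\qquad(j,l\ne i). \tag{4}$$
The same lower bound holds for the identity matrix.

Suppose $w\ne0$ satisfies $w_l\le0$ for $l\ne i$, and $|\sum_lw_l|\le\theta|w|$ with $\theta\le1/4$. Then $w$ differs from $\sum_{l\ne i}|w_l|(e_i-e_l)$ by at most $\theta|w|$, and so $\sum_{l\ne i}|w_l|\ge|w|/2$. By (4) and Lemma 8(ii), all $z$ and all $j\ne i$ satisfy
$$(u_i-u_j)(z+w)-(u_i-u_j)(z)\ge(\mu/2-O(\theta))|w|>0, \tag{5}$$
once $\theta$ is fixed small enough in terms of $A$.

Let $\nu$ be the normal at $p$. For a small constant $\tau>0$, put $z_l(y)=\nu_l(y_l-p_l)/\tau$. Let $\ell(y)$ be the least index maximizing $u(z(y))$. Distinct balance points do not dominate each other, so $\min z_l\le0\le\max z_l$ on $\Upsilon$.

1. *Property (C1).* For small $\tau$, the equation $y_i=0$ implies $|z|\ge R$. Then $u_i=z_i<0\le\max u_l$.

2. *Property (C2).* Let $y'\ne y$ be balance points with $y'_l\le y_l$ for $l\ne i$, and put $w=z(y')-z(y)$. We show that each $u_i-u_j$, $j\ne i$, increases strictly from $y$ to $y'$. By (2), $w_i\ge c_0|w|$ for some $c_0>0$ independent of $\tau$. By Lemma 8, $|u(z)-z|\le C_0$ for a constant $C_0$.

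   If both $|z(y)|$ and $|z(y')|$ are at least $R$, the increase is $w_i-w_j>0$. If $|w|>4C_0/c_0$, it is at least $w_i-4C_0>0$. In the remaining case, both $|z(y)|$ and $|z(y')|$ are at most $R+4C_0/c_0$. For small $\tau$, smoothness at $p$ then gives $|\sum_lw_l|\le\theta|w|$, and (5) applies.

3. *Property (S).* The point $y(\lambda)$ is known. At an acceptable point $\max u_i-\min u_i=O(\varepsilon)$, so Lemma 8(iii) gives (S).

The resulting exponent is $k-1\ge m-2-d$. □

**Example 3** On a smooth regular balance set with 9 criteria, the exponent lies between 3 and 4. With 17 criteria it lies between 10 and 11. General fixed point methods give 7 and 15. The case $\Upsilon=\Lambda$ is included, so the same bounds hold for Sperner labelings of a simplex that satisfy (C2).

**Remark 1** The simulations compute the whole vector $u$. The lower bounds therefore remain valid if the decision maker reveals these scores, or any ranking or new weight vector computed from them. The upper bounds use only one complaint per round.

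## 6 A Linear Problem with Five Criteria

Theorem 5 starts at seven criteria. On a polyhedral balance set, informed procedures already become slow at five.

**Theorem 6** *For each $m\ge5$ there is a linear problem with a regular balance set on which every randomized informed procedure needs $\Omega(1/\varepsilon)$ expected rounds, in the worst case over consistent decision makers.*

**Proof:** For $m\ge7$, apply Theorem 5 to $X=\Lambda$ and $f(x)=x$. We treat $m=5$ first, with indices modulo 5, and then $m=6$.

1. *The problem.* The matrix $P_{il}=\frac25\cos(4\pi(i-l)/5)$ is the orthogonal projection onto a plane $Z\subset\mathbf 1^\perp$. Define
$$\bar\nu^i_l=\frac15\Big(1-\frac{\cos((2l-2i-1)\pi/5)}{\cos(\pi/5)}\Big).$$
The vector $\bar\nu^i$ is orthogonal to $Z$ and has coordinate sum 1. It vanishes at $l=i,i+1$, and its other entries exceed $1/4$. For a small constant $0<\gamma\le1/10$, put
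$$\nu^i=\gamma\mathbf 1+(1-5\gamma)\bar\nu^i,\qquad v^l=e_l-\gamma\mathbf 1 .$$
Then $\nu^i\cdot\mathbf 1=1$ and $\nu^i\cdot v^l=(1-5\gamma)\bar\nu^i_l$.

   Minimize $f(x)=x$ over $x\in[0,1/\gamma]^5$ subject to $\nu^i\cdot x\ge1$ for all $i$. Here $c^0=0$ and
$$\Upsilon=\{y\ge0:\min_i\nu^i\cdot y=1\}.$$
This set is exhaustive, hence regular by Example 2.

2. *Coordinates.* Let $\omega=\exp(2\pi\sqrt{-1}/5)$. For $y\in\mathbb R^5$ there is a unique $\xi=\xi(y)\ge0$, supported in some pair $\{i,i+1\}$, with $\sum\xi_l\omega^l=\sum y_l\omega^l$. Then $y-\xi\in Z+\mathbb R\mathbf 1$. Put $\zeta=\zeta(y)=P(y-\xi)$. We can write $y=s\mathbf 1+\zeta+\sum\xi_lv^l$, and applying the $\nu^i$ shows that $s=\min_i\nu^i\cdot y$. Thus
$$y=\mathbf 1+\zeta+\sum_l\xi_lv^l\qquad(y\in\Upsilon). \tag{6}$$

   The vectors $-Pe_i$ form a regular pentagon in $Z$, in which $i$ and $i+2$ are neighbours. Regard $F_g$, with $k=2$, as a map on $Z$. There is a unique $a=a(y)\ge0$, supported in some pair $\{i,i+2\}$, with $-Pa=F_g(\zeta(y))$. Put $u=\xi-a$. The maps $\xi,\zeta,a,u$ are Lipschitz on $\mathbb R^5$, with constants independent of $\gamma$, $g$ and $N$.

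3. *The decision maker.* Let $\ell(y)$ be the least index $i$ that maximizes $u(y)$ and for which $\xi$ is supported in $\{i-1,i\}$ or $\{i,i+1\}$. Such an index exists. Indeed, if $\xi$ is supported in $\{j,j+1\}$, then $a_ja_{j+1}=0$ gives $\max(u_j,u_{j+1})\ge0$, while all other $u_l$ are at most 0. In particular, $u_{\ell(y)}\ge0$.

4. *Property (C2).* Let $\ell(y)=i$, with $\xi$ supported in $\{i,i+1\}$. The other case is symmetric. Let $y'=y+te_i-p\in\Upsilon$, where $t>0$, $p\ge0$ and $p_i=0$. Constants in this step do not depend on $\gamma$.

   From $\nu^i\cdot y=1\le\nu^i\cdot y'$ we get $\nu^i\cdot p\le\gamma t$. So $p_{i+1}\le t$, and all other $p_l$ are $O(\gamma t)$. Consequently
$$y'=y+tv^i-p_{i+1}v^{i+1}+O(\gamma t).$$
By (6),
$$1\le\nu^{i-1}\cdot y'=1+(\xi_{i+1}-p_{i+1})(1-5\gamma)\bar\nu^{i-1}_{i+1}+O(\gamma t),$$
so $p_{i+1}\le\xi_{i+1}+O(\gamma t)$.

   Put $s=\min(p_{i+1},\xi_{i+1})$. The point $y+tv^i-sv^{i+1}$ is within $O(\gamma t)$ of $y'$, and its coordinates are $\xi+te_i-se_{i+1}$ and $\zeta$. Therefore
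$$u(y')=u(y)+te_i-se_{i+1}+O(\gamma t).$$
For small $\gamma$, the index $i$ is the unique maximizer of $u(y')$. Hence $\ell(y')=i$.

5. *Property (C1).* Suppose $\ell(y)=i$ and $y_i=0$. Since $\xi_{i\pm2}=0$ and $y_{i\pm2}\ge0$, equation (6) gives
$$0\le\xi_i\le\zeta_{i\pm2}-\zeta_i. \tag{7}$$
If $|\zeta|<1/4$, then $\xi_i\le1/2$ and $\gamma\|\xi\|_1=1+\zeta_i+\xi_i\ge3/4$. In this case $a$ is bounded independently of $\gamma$. So for small $\gamma$, the index $i$ does not maximize $u$, a contradiction.

   If $|\zeta|\ge1/4$, then $\zeta=-Pa$. As $\zeta_l=\zeta\cdot Pe_l$, inequality (7) shows that $\zeta$ makes an angle of at most $\pi/5$ with $-Pe_i$. So $a$ is supported in $\{i,l\}$ for some $l\in\{i-2,i+2\}$, with $a_i\ge a_l$ and $a_i>0$. Then
$$\xi_i\le\zeta_l-\zeta_i=\tfrac25\big(1-\cos(2\pi/5)\big)(a_i-a_l)<a_i,$$
which contradicts $u_i\ge0$.

6. *Property (S).* At a point with label $i$ we have $\xi_{i+2}=0$ and $a_i\le\xi_i$. At an acceptable point this gives first $\xi=O(\varepsilon)$, and then $a=O(\varepsilon)$. Hence $F_g(\zeta)=O(\varepsilon)$ there. Lemma 7(iii) yields (S), and with it the bound $\Omega(1/\varepsilon)$.

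7. *Six criteria.* Minimize $(x,t)$ over $[0,1/\gamma]^6$ subject to $\nu^i\cdot x+t\ge1$ for all $i$. The balance set is
$$\{((1-t)y,t):y\in\Upsilon,\ 0\le t\le1\},$$
which is again regular. Give $(x,t)$ the label 6 if $t>1/2$, and the label $\ell(x/(1-t))$ otherwise.

   Property (C1) is inherited. Property (C2) holds for label 6 because lowering $x$ raises $t$. It holds for the other labels because $x_l/(1-t)$ is nondecreasing in both $x_l$ and $t$. For small $\varepsilon$, an acceptable point has $t\le1/2+\varepsilon$ and $x/(1-t)\in D_{[5]}(O(\varepsilon))$. So (S) holds as before. □

## 7 Conclusions

On regular balance sets, a dialogue with a consistent decision maker can always be brought to an end. It can always be kept polylogarithmically short exactly when there are at most four criteria. Compared with general fixed point methods, consistency lowers the worst-case exponent for uninformed procedures by exactly two when $m\ge5$. On smooth balance sets with $m\ge7$, it lowers the exponent by $\log_2m+O(1)$.

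Exhaustiveness is a real restriction, since it forces any $m-1$ objectives to have a common minimizer. We prove no upper bounds without it. In the smooth case our exponents differ by less than two for $m\ge7$, and we have no polynomial lower bound for $m=5,6$. The exact exponent for informed procedures on nonsmooth regular balance sets is 1 for $m=5$, and remains open for $m\ge6$.
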